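# The Worst-Case Regret of Indexed Minimum Empirical Divergence for Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian bandits whose means are unimodal on a graph with $K$ arms. The IMED-UB algorithm of Saber, Ménard and Maillard (2021) has optimal logarithmic regret on each such problem. We ask what it guarantees uniformly over these problems. Its worst-case regret turns out to be nearly linear: the exponent of the horizon $T$ is $1-\theta_K$, with $\theta_K=(\log K)^{-1+o(1)}$. We prove both the upper and the lower bound. Already on a line with four arms, the worst-case regret exceeds $\sqrt T$ by a power of $T$.

## 1 Introduction

A bandit configuration is a family $\nu=(\nu_a)_{a\in\mathcal A}$ of unknown distributions with means $(\mu_a)_{a\in\mathcal A}$. A learner successively selects arms $a_t$ and observes rewards $X_t\sim\nu_{a_t}$. Its regret is
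$$R(\nu,T)=\mathbb E_\nu\sum_{t=1}^T\Delta_{a_t},\qquad \Delta_a=\max_{a'}\mu_{a'}-\mu_a .$$
One may fix $\nu$ and let $T$ grow (Lai and Robbins, 1985), or fix $T$ and take the worst $\nu$ (Audibert and Bubeck, 2009). Without structure, the standard algorithms do well in both senses. Their bounds deteriorate only when some $\Delta_a$ is small, and such an arm costs little to pull.

**Unimodal structure.** Let $G$ be a connected graph on $\mathcal A$. Throughout, $\nu_a=\mathcal N(\mu_a,1)$ with $\mu_a\in[0,1]$. Let $\mathcal D_G$ be the set of configurations with distinct means in which every arm is joined to the best arm $a^\star$ by a path of increasing means.

Asymptotically optimal algorithms for this structure include OSUB (Combes and Proutiere, 2014), UTS (Paladino et al., 2017; Trinh et al., 2020) and IMED-UB (Saber et al., 2020, 2021), which builds on IMED (Honda and Takemura, 2015). They pull only the empirically best arm or one of its neighbours.

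The known bounds for IMED-UB diverge as $\varepsilon_\nu=\min_{a\ne a'}|\mu_a-\mu_{a'}|/2$ tends to zero. This quantity can be small because two *bad* arms are close to each other. These bounds therefore do not even show that the worst-case regret is sublinear. Is the divergence real, and what is the worst-case regret?

**Contributions.** Theorem 2 gives what is, to our knowledge, the first gap-free sublinear bound for IMED-UB. Theorem 3 shows that its saving in the exponent is sharp up to powers of $\log\log K$. Theorem 5 shows that the rate $\sqrt T$ fails on every graph that is not complete multipartite.

The underlying question is how long one of several identical arms can avoid becoming the empirical leader. The closest earlier work is the *laggard problem* of ben-Avraham et al. (2003), which concerns $K$ random walks moving simultaneously. They find decay exponents $1/2$ for $K=2$ and $3/8$ for $K=3$, and argue for $(\log K)/K$ when $K$ is large. Here the algorithm decides which walk moves, and the exponent is instead about $1/\log K$.

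Nearly tied arms in unstructured bandits are studied by Kalvit and Zeevi (2021) and Chen and Lu (2026). Réveillard and Combes (2025) show that local search can miss the optimal coefficient of $\log T$ when there are several modes. Our lower bounds use a single mode.

**Notations.** Let $\overline{\mathcal D}_G$ be defined like $\mathcal D_G$, but with ties and non-decreasing paths allowed. Each of its elements is a limit of elements of $\mathcal D_G$: rank the arms by the length of their shortest such path, subtract a small multiple of the rank, and rescale into $[0,1]$. At fixed $T$ the regret is continuous in the means, so
$$\bar R(G,T):=\sup_{\nu\in\mathcal D_G}R(\nu,T)=\sup_{\nu\in\overline{\mathcal D}_G}R(\nu,T).$$

The $n$-th reward of arm $a$ is $\mu_a+\eta_{a,n}$. We put $S_a(n)=\sum_{i\le n}\eta_{a,i}$ and $x_a(n)=S_a(n)/n$, and extend the $S_a$ to independent Brownian motions. By time inversion, $x_a(n)=B_a(1/n)$ for independent Brownian motions $B_a$. The Gaussian tail function is $\bar\Phi$. Positive constants $c,C$ are absolute, while $c_K,C_K$ depend only on $K$.

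## 2 Known regret bounds

Two published results serve as benchmarks. We write $\mathcal V_a$ for the set of neighbours of $a$.

**Proposition 1 (Benchmarks).**

1. For each $\nu\in\mathcal D_G$, IMED-UB satisfies $\limsup_T R(\nu,T)/\log T\le\sum_{a\in\mathcal V_{a^\star}}2/\Delta_a$ (Saber et al., 2021). This matches the lower bound of Combes and Proutiere (2014).
2. MOSS, which ignores $G$, has regret at most $39\sqrt{KT}+K$ on every configuration with $K$ arms (Lattimore and Szepesvári, 2020, Theorem 9.1).

## 3 Worst-case regret for unimodal-structured bandits

### 3.1 The IMED-UB algorithm

Let $N_a(t)$ be the number of pulls, or *count*, of arm $a$, and let $\hat\mu_a(t)$ be its empirical mean. The *level* is $\hat\mu^\star(t)=\max_a\hat\mu_a(t)$, and the *leader* $\hat a^\star_t$ attains it. After one pull of each arm, IMED-UB selects
$$a_{t+1}=\operatorname*{argmin}_{a\in\{\hat a^\star_t\}\cup\mathcal V_{\hat a^\star_t}}I_a(t),\qquad I_a(t)=\tfrac12N_a(t)\big(\hat\mu^\star(t)-\hat\mu_a(t)\big)^2+\log N_a(t).$$
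Ties have probability zero. We call the arms in this minimum *available*, and say that $a_{t+1}$ is pulled at time $t$.

### 3.2 Worst-case exponent of IMED-UB

**Theorem 2 (Upper bound).** Let $K\ge16$. For every connected graph $G$ with at most $K$ arms and every $T$,
$$\bar R(G,T)\le C_K\,T^{1-\alpha_K},\qquad \alpha_K=\frac{c}{\log K\,(\log\log K)^{10}}.$$

**Theorem 3 (Nearly linear regret).** Let $K\ge16$. Let $G_K$ consist of a clique on $K-1$ arms and an arm $a^\star$ attached to one of them. Give $a^\star$ mean $1$ and the other arms mean $0$. For $T\ge K$, this configuration satisfies
$$\bar R(G_K,T)\ge R(\nu,T)\ge c_K\,T^{1-\beta_K},\qquad \beta_K=\frac{C(\log\log K)^{3/2}}{\log K}.$$

**Corollary 4 (Worst-case exponent).** Define $1-\theta_K=\max_G\limsup_T\log\bar R(G,T)/\log T$, where $G$ ranges over connected graphs with $K$ arms. Then $\alpha_K\le\theta_K\le\beta_K$. In particular,
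$$\theta_K=(\log K)^{-1+o(1)}.$$

Neither many arms nor large degrees are needed to lose the rate $\sqrt T$.

**Theorem 5 (Small graphs).** There is an absolute $\kappa>0$ such that $\bar R(G,T)\ge c_KT^{1/2+\kappa}$ for all $T\ge K$ and every connected graph $G$ with $K$ arms that is not complete multipartite. This covers all lines with at least four arms, and all trees except stars.

**Remark 6.** The dependence on $\varepsilon_\nu$ in earlier bounds is unavoidable. For large $K$, the proof of Theorem 3 shows that $a^\star$ is pulled only once with probability at least $c_KT^{-\beta_K}$.

Replace the zero means by $i/(K\sqrt T)$, $1\le i<K$, giving the largest to the neighbour of $a^\star$. The new configuration $\nu'$ lies in $\mathcal D_{G_K}$. The likelihood ratio has second moment at most $e$, so Cauchy–Schwarz gives
$$R(\nu',T)\ge c_KT^{1-2\beta_K}=c'_K\,\varepsilon_{\nu'}^{-2+4\beta_K},$$
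although every sub-optimal arm has gap at least $1/2$.

## 4 IMED-UB finite time analysis: upper bound

Here is the intuition. Among $K$ tied arms, a leader with count $m$ stands about $\sqrt{2\log K/m}$ above the common mean. An arm with the same count rarely overtakes it. However, a bad run of probability about $1/\log K$ leaves an arm under-sampled by a factor $\log K$. At that smaller count, an ordinary fluctuation makes it the leader. The proof turns this into one chance of progress per scale of counts.

### 4.1 Notations

Let $w_0$ be a large absolute constant, and let $w$ be the smallest integer $\ge w_0$ with $e^{w/2}\ge w^8\log K$. Then $w\le C\log\log K$ and $e^{w/2}\le Cw^8\log K$. Set
$$D=\sqrt w,\quad \Lambda=\lfloor e^{w/2-2}w^{-4}\rfloor,\quad p=\frac{e^{-w/2}}w,\quad k_j=\Lambda^j,\quad h_j=\frac1{w\sqrt{k_j}}.$$
Note that $\Lambda\ge w^4\log K/10$. The set of *scales* is
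$$\mathcal J=\{j:\ T^{1/4}\le k_j,\ k_{j+1}\le T^{1/2}\},\qquad J=|\mathcal J|=\frac{\log T}{4\log\Lambda}+O(1).$$
We may assume that $T$ is large in terms of $K$.

### 4.2 Algorithm-based empirical bounds

As in Saber et al. (2021), we start from the following consequence of the sampling rule. For every available arm $a$,
$$\log N_{a_{t+1}}(t)\le I_{a_{t+1}}(t)\le I_a(t),\qquad I_{\hat a^\star_t}(t)=\log N_{\hat a^\star_t}(t).\tag{1}$$

**Lemma 7 (Overtaking).** Let $j\ge1$ and $k=k_j$. Suppose that $x_b(k)\le-D/\sqrt k$, that $x_b(wk)>h_j$ and that $N_b(t)>wk$. Suppose also that $b$ never leads while its count is in $[k,wk]$.

Then at some time $s<t$, both $b$ and the leader $\ell\ne b$ have count at least $k$, and $h=\hat\mu^\star(s)-\mu_b$ satisfies one of the following:

- (H) $h>h_j$ and $N_\ell(s)\ge k_{j+1}$;
- (L) $h<-h_j$ and $(N_\ell(s)+N_b(s))\min(|h|,w^{3/2}h_j)^2\ge1.8w$.

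**Proof.** Let $n$ maximize
$$\psi(i)=\sqrt i\,(h_j-x_b(i))+\tfrac4D\log(i/k)$$
over the integers of $[k,wk]$. Since $\psi(k)\ge D>\psi(wk)$, we have $n<wk$. Let $s$ be the time at which $b$ is pulled with count $n$, and put $d_i=\sqrt i\,(h-x_b(i))$. By (1) and $\sqrt n\,h_j\le1/D$,
$$N_\ell(s)\ge ne^{d_n^2/2},\qquad d_n\ge D-\frac{4\log w+1}{D}+\sqrt n\,h.\tag{2}$$

Suppose first that $h\ge-h_j$. Then (2) gives $d_n>D/2$ and $d_n^2/2\ge w/2-4\log w-2\ge\log\Lambda$. Thus (H) holds if $h>h_j$.

If instead $|h|\le h_j$, the choice of $n$ gives $d_i\le d_n-\frac4D\log(i/n)$ for $n<i\le wk$. As long as $d_i\ge0$,
$$d_n^2-d_i^2\ge d_n(d_n-d_i)>2\log(i/n).$$
So the index of $b$ stays below its value at time $s$, while the leader and the other indexes do not change. Hence $b$ is pulled without interruption until it leads. Since $d_{wk}<0$, this happens by count $wk$, contrary to the hypothesis.

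Suppose now that $h<-h_j$. If $d_n\ge D/50$, then $N_\ell(s)h_j^2\ge e^{w/5000}/w^2\ge2w$. Otherwise (2) gives $\sqrt n|h|\ge0.97D$, and we also have $\sqrt n\,w^{3/2}h_j\ge D$ and $N_\ell(s)+N_b(s)\ge2n$. In both cases (L) holds. ∎

A new leader may lose its place before its neighbours are explored. To control this, define the *reach* of $b$ up to time $t$, with $\max\emptyset=0$:
$$M_b=\max\{\exp I_{a_{s+1}}(s):\ |\mathcal A|\le s\le t,\ \hat a^\star_s=b\}\le N_b(t).$$

**Lemma 8 (Leading above the reach).** Arm $b$ leads at no more than $K$ distinct values of its count in $(M_b,N_b(t))$.

**Proof.** Call an arm *heavy* once its count exceeds $M_b$. Suppose that $b$ leads at time $s$ with such a count, and let $s'\in[s,t)$ be the time of its next pull. We claim that some arm becomes heavy during $(s,s']$.

Suppose not, and consider the first time in $[s,s']$ at which a heavy arm is pulled. At that time $b$ still has the largest empirical mean among heavy arms. So the leader is either $b$ or an arm that is not heavy. In both cases (1) bounds the count of the pulled arm by $M_b$, a contradiction.

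Distinct counts give disjoint intervals $(s,s']$, and each arm becomes heavy only once. ∎

### 4.3 Non-reliable scales

Fix an arm $o$ and let $P_j=\{a:|\mu_a-\mu_o|\le h_j/100\}$. For $P\subset\mathcal A$, write
$$N_P(s)=\sum_{a\in P}N_a(s),\qquad \Sigma_P(s)=\sum_{a\in P}S_a(N_a(s)).$$
Scale $j$ is *non-reliable* for $o$ if one of the following holds at some time $s$:

- (N1) some arm has $N_a(s)\ge k_{j+1}$ and $|\hat\mu_a(s)-\mu_a|\ge h_j/2$;
- (N2) for some multiple $\delta$ of $h_j/50$ in $[h_j/2,w^{3/2}h_j]$, we have $N_{P_j}(s)\delta^2\ge1.6w$ and $\Sigma_{P_j}(s)\le-\delta N_{P_j}(s)$.

Arm $b$ *rebounds* at scale $j$ if
$$2h_j\le x_b(wk_j)-x_b(k_{j+1})\le Dh_j,\qquad x_b(k_j)-x_b(wk_j)\le-\frac{D+2/D}{\sqrt{k_j}}.$$
Finally, let $Y_a=\max_{n\le T}nx_a(n)^2$.

**Lemma 9 (A typical event).** With probability at least $1-C_KT^{-p/(33w)}$, all of the following hold.

1. $\sum_aY_a\le\frac1{16}\log T$.
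2. For each $o$, at most $pJ/8$ scales are non-reliable.
3. For every family of disjoint intervals $(\mathcal J_b)_{b\in\mathcal A}$ of $\mathcal J$ with total size at least $J/2$, there are at least $pJ/4$ pairs $(b,j)$ such that $j\in\mathcal J_b$ and $b$ rebounds at $j$.

**Proof.** *Item 1.* The Gaussian maximal inequality on dyadic blocks gives $\mathbb P(Y_a>y)\le2(1+\log_2T)e^{-y/4}$. Hence $\mathbb Ee^{Y_a/8}\le C\log T$. By independence, item 1 fails with probability at most $(C\log T)^KT^{-1/128}$.

*Item 2.* The thresholds at scale $j$ lie in $[h_j/2,w^{3/2}h_j]$, and $w^{3/2}/(\sqrt\Lambda-1)\le1/40$. So Lemma 13 (Appendix B) applies to any choice of one deviation per scale. By a union bound over these choices, $r$ given scales are all non-reliable with probability at most $q^r$, where
$$q=2Ke^{-0.45\Lambda/(4w^2)}+50w^{3/2}e^{-0.72w}\le e^{-0.7w}.$$
With $r=\lceil pJ/8\rceil$, item 2 fails with probability at most $K\binom Jrq^r\le K(8eq/p)^r\le Ke^{-pJ/8}$.

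*Item 3.* The rebounds are independent, since they involve disjoint increments of the $B_b$. Each has probability at least $\frac14\bar\Phi(\sqrt{w+6})\ge p$. By the Chernoff bound and a union bound over the families, item 3 fails with probability at most $(J+1)^{2K}e^{-pJ/16}$.

The lemma follows from $J\ge\log T/(2w)-2$. ∎

### 4.4 Upper bound on the regret

**Proof of Theorem 2.** We show that, on the event of Lemma 9, no arm with gap at least $T^{-1/10}$ is pulled with count at least $\sqrt T$ at a time $t<T$. This gives
$$R(\nu,T)\le T^{9/10}+K(\sqrt T+1)+C_KT^{1-p/(33w)},$$
which suffices because $p/w\ge c/(w^{10}\log K)$.

Suppose that such a time $t$ exists. Let $o$ be the leader at $t$, and take all reaches up to $t$. By (1), $N_o(t)\ge M_o\ge\sqrt T$. Item 1 then gives, for $0<m\le\sqrt T$,
$$N_a(t)\ge m\quad\Longrightarrow\quad\mu_a\le\mu_o+2\sqrt{\log T/m}.\tag{3}$$
The pulled arm has index at most $\log T$, so
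$$\Delta_o\ge T^{-1/10}-4T^{-1/4}\sqrt{\log T}\ge T^{-1/10}/2 .$$
By (3), it follows that $M_{a^\star}\le N_{a^\star}(t)<T^{1/4}$.

*Assigning scales to arms.* Fix a simple path of non-decreasing means from $o$ to $a^\star$. For $b\ne o$ on this path, let $M_b^-$ be the minimum of $\sqrt T$ and of the reaches of the arms before $b$. The intervals $\{j\in\mathcal J:M_b<k_j\le M_b^-\}$ partition $\mathcal J$. Obtain $\mathcal J_b$ from this interval by removing the scales with $k_{j+1}>N_b(t)$. For all other arms, let $\mathcal J_b=\emptyset$.

Few scales are removed. Indeed, suppose that $M=M_b^-\ge1$. At some time $s\le t$, the predecessor of $b$ leads with count at least $M$, and $I_b(s)\ge\log M$. By (3) and $\mu_b\ge\mu_o$, we have $\hat\mu^\star(s)\le\mu_b+3\sqrt{\log T/M}$. With $n=N_b(s)$, this yields
$$\log(M/n)\le Y_b+9n\log T/M .$$
Whether or not $M/n\le9\log T$, we get $\log(M/n)\le Y_b+1+\log(9\log T)$. The removed scales satisfy $n/\Lambda<k_j\le M$. By item 1, their total number is at most $J/4+O(K\log\log T)\le J/2$.

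*Counting rebounds.* Call $j$ *ambiguous* if some arm satisfies $h_j/100<|\mu_a-\mu_o|\le2\sqrt{\log T/k_j}$. There are $O(K\log\log T)$ such scales. By items 2 and 3, there are more than $K^2$ pairs $(b,j)$ such that $j\in\mathcal J_b$, $b$ rebounds at $j$, and $j$ is reliable and unambiguous.

For each such pair, $[k_j,wk_j]\subset(M_b,N_b(t))$. By Lemma 8, there is a pair for which $b$ never leads with count in $[k_j,wk_j]$. As (N1) fails, $|x_b(k_{j+1})|<h_j/2$. The rebound then gives $x_b(wk_j)>h_j$ and $x_b(k_j)\le-D/\sqrt{k_j}$. Take $s,\ell,h$ from Lemma 7.

By (3), both $\mu_b$ and $\mu_\ell$ are at most $\mu_o+2\sqrt{\log T/k_j}$. Moreover $\mu_b\ge\mu_o$, and $\mu_\ell\ge\mu_b-2\sqrt{\log T/k_j}$ because $\ell$ leads at $s$. Since $j$ is unambiguous, $b$ and $\ell$ belong to $P_j$.

In case (H), arm $\ell$ satisfies (N1). In case (L), every $a\in P_j$ has $\hat\mu_a(s)-\mu_a\le h+h_j/50$. Put $h'=\min(|h|,w^{3/2}h_j)$, and let $\delta$ be the largest multiple of $h_j/50$ not exceeding $h'-h_j/50$. Then $\delta\ge0.96h'$, so (N2) holds. Both cases contradict the reliability of $j$. ∎

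## 5 IMED-UB finite time analysis: lower bounds

In both constructions, a plateau of tied arms meets $a^\star$ through a single *gate* arm $g$. After one poor reward, $a^\star$ is ignored for as long as $g$ does not lead.

### 5.1 A large plateau

We prove Theorem 3. By enlarging $C$, we may assume that $K$ is large. Call the $K-2$ clique arms other than $g$ *inner* arms. In this subsection, set
$$z=\lfloor\sqrt{\log(K-2)/6}\rfloor,\qquad h_j=2^{-j},\qquad m_j=z^24^j,\qquad J=\lceil\log_4T\rceil,$$
and define $A>0$ by $A^2e^{A^2/2}=z^2/20$. The facts (T1)–(T5) are stated in Appendix B.

**The inner arms.** An inner arm $a$ *supports* $j$ if

- (S1) $\sqrt n\,x_a(n)\ge-\sqrt{\log(4^j/n)}-C_0$ for $1\le n<4^j$;
- (S2) $x_a(n)\ge h_j$ for $4^j\le n\le m_j$.

By (T3), the absolute constant $C_0$ can be chosen so that (S1) has probability at least $1/2$. By scaling, the probability of (S2) is at least
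$$\mathbb P\big(B_a\ge1\text{ on }[z^{-2},1]\big)\ge\bar\Phi(2z)/2 .$$
Both events are increasing in the rewards. By (T1), arm $a$ supports $j$ with probability at least $e^{-3z^2}\ge(K-2)^{-1/2}$.

Let $E_1$ be the event that each $j\in\{0,\dots,J\}$ has a supporting arm, and that $\eta_{a,n+1}\ge-\sqrt n$ for all inner $a$ and all $n\ge1$. Again by (T1),
$$\mathbb P(E_1)\ge c_K\big(1-e^{-\sqrt{K-2}}\big)^{J+1}.$$

**The gate.** We confine the gate within a square-root boundary, a device that goes back to Breiman (1967). Put $r_i=(1+A^{-2})^{-i}$. Let $E_2$ be the event that $|B_g|\le1/2$ on $[0,1]$, and that the range of $B_g$ on $[0,r_i]$ is at most $A\sqrt{r_{i+1}}$ for all $0\le i\le2A^2\log T$.

By (T2), each range constraint fails with probability at most $Ce^{-A^2/2}/A$. All the constraints are symmetric and convex, so (T1) gives
$$\mathbb P(E_2)\ge c\,T^{-CAe^{-A^2/2}}=c\,T^{-20CA^3/z^2}.$$
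On $E_2$, for $1\le n\le n'\le T$,
$$|x_g(n)|\le\min(1/2,A/\sqrt n),\qquad|x_g(n')-x_g(n)|\le A/\sqrt n.\tag{4}$$

Let $E_3$ be the event that the first reward of $a^\star$ is negative. The three events are independent, so their intersection has probability at least $c_KT^{-\beta_K}$. We work on this intersection. Let $\zeta$ be the first time $t\ge K$ at which the leader is not inner, and let $\tau(h)$ be the first time $t\ge K$ at which the level is below $h$.

**Lemma 10 (Descent of the level).** Let $0\le j\le J$ and $0<h\le h_j$, and suppose that $\tau(h)\le\zeta<\infty$. Then at some time $s<\tau(h)$, every clique arm has index at least $\log m_j$, and $\hat\mu^\star(s)\le h+2h_j/z$.

**Proof.** We use induction on $j$. Let $a$ support $j$. We first check that $N_a(\tau(h))\ge4^j$, which is trivial for $j=0$. For $j\ge1$, the induction hypothesis gives a time before $\tau(h)$ at which the level is at most $2h_j$ and $I_a\ge\log m_{j-1}$. If $a$ then had count $n<4^j$, (S1) would give
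$$I_a\le\log n+\tfrac12\Big(2+C_0+\sqrt{\log(4^j/n)}\Big)^2\le\log4^j+(2+C_0)^2<\log m_{j-1}.$$

Since $\hat\mu_a(\tau(h))<h_j$, (S2) now forces $N_a(\tau(h))>m_j$. So an arm with index at least $\log m_j$ is pulled before $\tau(h)$. Let $s$ be the last such time. The whole clique is available at $s$, so (1) gives the claim on the indexes.

The leader $\ell$ at $s$ has count $n\ge m_j$. It is therefore not pulled at any time in $(s,\tau(h))$. Yet its empirical mean is at least $h$ at $s$ and below $h$ at $\tau(h)$. Hence it is pulled at $s$, and $x_\ell(n+1)<h$. As $\eta_{\ell,n+1}\ge-\sqrt n$,
$$x_\ell(n)\le h+h/n+1/\sqrt n\le h+2h_j/z.\qquad∎$$

**Proof of Theorem 3.** It suffices to show that $\zeta>T$, since $a^\star$ is then pulled only once. Suppose that $\zeta\le T$, and let $\lambda=\hat\mu^\star(\zeta)$.

If $\lambda<h_J$, Lemma 10 produces a leader with count at least $m_J>T$ before time $T$, which is impossible. So $\lambda>0$, the leader at $\zeta$ is $g$, and $h_{j+1}\le\lambda<h_j$ for some $0\le j<J$.

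Apply Lemma 10 with $h=\min(h_j,\lambda+h_j/z)$. We obtain $s<\zeta$ with $I_g(s)\ge\log m_j$ and $\hat\mu^\star(s)\le\lambda+3h_j/z$. By (4), the count $n=N_g(s)$ satisfies
$$n\le N_g(\zeta)\le A^2/\lambda^2\le4A^24^j,\qquad\sqrt n\,(\lambda-x_g(n))\le A .$$
Therefore
$$I_g(s)\le\log(4A^24^j)+\tfrac12A^2(1+6/z)^2\le\log\big(4e\,A^2e^{A^2/2}\,4^j\big)<\log m_j,$$
a contradiction. ∎

### 5.2 A plateau of three arms

We now prove Theorem 5. A graph that is not complete multipartite has an edge $uv$ and a third vertex adjacent to neither endpoint. Follow a shortest path from $\{u,v\}$ to that vertex. After relabelling, we obtain a path $u,v,g,a^\star$ in which $a^\star$ is adjacent to neither $u$ nor $v$.

Give $a^\star$ mean $1$, give $u,v,g$ mean $1/2$, and give all remaining arms mean $0$. This configuration lies in $\overline{\mathcal D}_G$.

Consider the *auxiliary process* obtained by running IMED-UB on the subgraph induced by $\{u,v,g\}$, with centred rewards. Let $\zeta$ be the first time at which $g$ leads in it. We shall prove that, for large $T$,
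$$\mathbb P\big(\zeta>T,\ \hat\mu^\star(t)>-1/4\text{ for }3\le t\le T\big)\ge T^{-1/2+\kappa}.\tag{5}$$

This implies the theorem. Independently of the auxiliary process, with probability at least $c_K$, the first reward of $a^\star$ and all empirical means of the zero arms are below $1/4$. On both events, induction on time shows that the original process pulls $u,v,g$ in the auxiliary order and is always led by $u$ or $v$. So it pulls $a^\star$ only once.

From now on, all notation refers to the auxiliary process. Its rewards $X_t$ are independent standard Gaussians. Let $\bar X_t$ be their average, let $\xi_{t+1}=X_{t+1}-\bar X_t$, and let $\mathcal I_t=\sigma(X_s-X_1:s\le t)$. Each of $\bar X_t$ and $\xi_{t+1}$ is independent of $\mathcal I_t$. The algorithm is invariant under a common shift of the rewards, so $a_{t+1}$ is $\mathcal I_t$-measurable.

Define $W_a(t)=N_a(t)(\hat\mu_a(t)-\bar X_t)$. These three variables sum to zero, and
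$$W_a(t+1)-W_a(t)=\Big(\mathbf 1\{a_{t+1}=a\}-\frac{N_a(t+1)}{t+1}\Big)\xi_{t+1}.\tag{6}$$
Thus each $W_a$ is an $(\mathcal I_t)$-martingale. Since $W_g\ge0$ whenever $g$ leads,
$$V(t)=\max(-W_g(t),0)\,\mathbf 1\{\zeta>t\}$$
is a submartingale. This accounts for the exponent $1/2$. The extra power arises because $g$ can exceed the pooled average without leading.

Given $L\ge1$, call time $t$ *regular* if

- (R1) $N_u(t)\ge t/L$ and $N_v(t)\ge t/L$;
- (R2) $|W_a(t)|\le\sqrt{N_a(t)}\big(\sqrt{1.8\log(t/N_a(t))}+L\big)$ for $a=u,v,g$;
- (R3) $|W_u(t)|\ge\sqrt t/L$.

Let $t_0=\lceil\log^2T\rceil$. The next two lemmas hold for large $T$ and are proved in Appendix A.

**Lemma 11 (Many regular times).** For some absolute $L$, the following holds with probability at least $1-2T^{-0.6}$. If $\zeta>T$, then at least $c\log T$ of the intervals $[2^j,2^{j+1}]\subset[t_0,T]$ contain a regular time.

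**Lemma 12 (Gain at a regular time).** There are an integer $Q\ge2$ and $\delta>0$, depending only on $L$, such that $\mathbb E[V(Qt)\mid\mathcal I_t]\ge(1+\delta)V(t)$ whenever $t\ge t_0$ is regular.

**Proof of Theorem 5.** Let
$$F=\{|\bar X_t|\le1/10\text{ for all }t\ge t_0\},$$
$$H=\{V(t_0)\ge1,\ \hat\mu^\star(t)\ge\bar X_{t_0}-1/8\text{ for }3\le t\le t_0\}\in\mathcal I_{t_0}.$$
Then $\mathbb P(F^c)\le2e^{-t_0/200}$. The level is always at least $\bar X_t$, so it stays above $-1/4$ on $H\cap F$.

By the reflection principle, the event that $S_u,S_v\ge1$ and $S_g\le-1$ on $[1,t_0]$ has probability at least $ct_0^{-3/2}$. Its intersection with $F$ lies in $H$. Hence $\mathbb P(H)\ge c/\log^3T$.

Let $s_1$ be the first regular time from $t_0$ on, and let $s_{i+1}$ be the first from $Qs_i$ on. Let $Z$ count the $i$ with $Qs_i\le T$. Applying optional stopping and Lemma 12 in turn gives
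$$\mathbb P(H)\le\mathbb E\big[\mathbf 1_H\,V(T)(1+\delta)^{-Z}\big].$$
Each interval $[s_i,Qs_i)$ meets a bounded number of dyadic intervals. So, on the event of Lemma 11, $\zeta>T$ implies $(1+\delta)^{-Z}\le T^{-2\kappa}$ for some absolute $\kappa>0$. By (6), $W_g(T)$ is sub-Gaussian with variance parameter $2T$. Truncating it at $\sqrt T\log T$ yields
$$\frac c{\log^3T}\le\sqrt T\log T\,\Big(T^{-2\kappa}\,\mathbb P(H,F,\zeta>T)+2T^{-0.6}+\mathbb P(F^c)\Big)+\frac1T .$$
This proves (5). ∎

## Conclusion

IMED-UB has the optimal coefficient of $\log T$ on each configuration of $\mathcal D_G$. Yet its worst-case regret exponent is $1-(\log K)^{-1+o(1)}$, against $1/2$ for an algorithm that ignores the graph. The cause is near-ties between poor arms, which delay the movement of the leader.

Our results concern Gaussian rewards, and the absolute constants are far from optimized. We have not determined the exact exponent on a line, nor the exponents of OSUB and UTS.

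## Appendix A: Remaining proofs

Before time $\zeta$, both $u$ and $v$ are always available.

### A.1 Proof of Lemma 11

There are $J\sim\log_2T$ dyadic intervals in $[t_0,T]$. Let $A$ now denote a large absolute constant. Call $j$ *calm* if, for all three arms and all $1\le n\le2^{j+1}$,
$$nx_a(n)^2\le1.8\log\max(2^j/n,A).$$

*Step 1: at least $J/10$ of the intervals are calm, except with probability $T^{-0.6}$.*

Suppose that more than $0.9J$ are not calm. Take the largest such $j_1$ and a witness $(a_1,n_1)$. Set $y_1=\lfloor\log\max(2^{j_1}/n_1,A)\rfloor$. Discard every $j\le j_1$ with $2^{j+1}>n_1/(1000y_1)$, and repeat with the remaining non-calm $j$.

For large $A$, round $i$ discards at most $1.01y_i/\log2$ values. Hence
$$\sum_iy_i\ge0.88\log T,\qquad n_{i+1}\le n_i/(1000y_i).$$
Round $n_i$ down to a power $m_i$ of $1.01$, and set $\delta_i^2=1.78y_i/m_i$. Then $|x_{a_i}(n_i)|\ge\delta_i$ and $\delta_{i+1}\ge31\delta_i$.

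Apply Lemma 13 to round-robin sampling, with the indices in reverse order. A given list of arms, signs, $m_i$ and $y_i$ occurs with probability at most $e^{-0.8\sum_iy_i}$. There are at most $101\log T+1$ possible values of $m_i$, each used at most once. For large $A$, the total probability is therefore at most
$$T^{-0.7\cdot0.88}\Big(1+6\sum_{y\ge\lfloor\log A\rfloor}e^{-y/10}\Big)^{101\log T+1}\le T^{-0.6}.$$

*Step 2: calm intervals satisfy (R1) and (R2).*

Let $\zeta>T$, let $j$ be calm, and let $t=2^j\le s\le2t$. Consider the last pull before $s$ of the arm most pulled at $s$. It occurs at count at least $t/4$. By (1), at that time the level is at most $\sqrt{7.2\log A/t}$, and both $I_u$ and $I_v$ are at least $\log(t/4)$.

An arm with count $te^{-y}$, where $y\ge\log A$, would have index at most
$$\log t-y+\tfrac12\Big(\sqrt{7.2ye^{-y}}+\sqrt{1.8y}\Big)^2\le\log t-y/20<\log(t/4).$$
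So $N_u(s),N_v(s)>t/A$, which gives (R1) for $L\ge2A$.

Calmness also gives $|S_a(n)|\le\sqrt n\big(\sqrt{1.8\log(s/n)}+\sqrt{1.8\log A}\big)$ for $n\le s$. In particular $|\bar X_s|\le C/\sqrt s$, and (R2) follows for large $L$.

*Step 3: condition (R3).*

For $t=2^j$, let $\sigma$ be the first time from $t$ on at which $|W_u|\ge\epsilon\sqrt t$ or $\min(N_u,N_v)\le t/A$, capped at $2t$. Before $\sigma$, the increments (6) of $W_u$ have conditional variance at least $1/(4A^2)$. If $\sigma>t$, then $|W_u(\sigma)|\le\epsilon\sqrt t+\max_{t<s\le2t}|\xi_s|$. Optional stopping gives, for large $t$,
$$\mathbb P(\sigma=2t\mid\mathcal I_t)\le4A^2(2\epsilon^2t+C\log t)/t\le9A^2\epsilon^2 .$$
So $\sigma=2t$ occurs for at least $J/20$ intervals with probability at most $2^J(9A^2\epsilon^2)^{J/20}$. This is below $1/T$ for a small absolute $\epsilon$.

Outside the two exceptional events, and when $\zeta>T$, at least $J/20$ calm intervals have $\sigma<2t$. By Step 2, their times $\sigma$ are regular once $L\ge2/\epsilon$. ∎

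### A.2 Proof of Lemma 12

We may assume that $V(t)>0$. Let $\rho$ be the first time after $t$ at which $W_g\ge0$. Optional stopping gives
$$\mathbb E[V(Qt);\ \rho>Qt\mid\mathcal I_t]\ge V(t).$$
It therefore suffices to find an event of conditional probability at least $\delta V(t)/\sqrt t$ on which $\rho\le Qt$ and $V(Qt)\ge\sqrt t$. All constants below depend only on $L$, and $n_a=N_a(t)$.

By (R3) and $W_g(t)<0$, some $f\in\{u,v\}$ has $W_f(t)\ge\sqrt t/L$. With constant conditional probability, $\bar X_t\in[-1/(2L\sqrt t),0]$. Fix such a history. Then
$$S_f(n_f)\ge\frac{\sqrt t}{2L},\qquad S_g(n_g)\le-V(t),\qquad|S_a(n_a)|\le\sqrt{n_a}\Big(\sqrt{1.8\log(t/n_a)}+L+1\Big).\tag{7}$$
Continue the three walks from these points as independent Brownian motions. For constants $C_1$ and $\Gamma$, chosen below in this order, set $Q=\Gamma^5$ and require:

- (a) $|S_a(n)|\le\sqrt n\big(\sqrt{1.9\log_+(t/n)}+C_1\big)$ on $[n_a,Qt]$, for each $a$;
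- (b) $S_g<0$ on $[n_g,Qt]$, $S_f>0$ on $[n_f,2t]$, $S_u>0$ on $[2t,\Gamma t]$, and $S_v>0$ on $[2t,Qt]$;
- (c) $-2\sqrt t\le S_u\le-\sqrt t$ on $[2\Gamma t,Qt]$;
- (d) $|S_v|,|S_g|\le\sqrt t/\Gamma$ on $[2\Gamma t,\Gamma^3t]$;
- (e) $S_v\ge3\sqrt t$ and $S_g\le-\sqrt t$ on $[2\Gamma^3t,Qt]$.

*Probability of the event.* Rescale time by $t$ and space by $\sqrt t$. By (R1) and (7), if $C_1\ge L+4$, the starting points of $u$ and $v$ lie in a compact set strictly inside their constraints. By (T5), these two walks meet their requirements with probability bounded below.

For $g$, use (T4). Since (a) bounds $|S_g(Qt)|$ by $C_1\sqrt{Qt}$, the probability is at least $V(t)/(C_1\sqrt{Qt})$ times the probability that $-U$ meets the requirements. Here
$$U(n)=\|(S_g(n_g),0,0)+\beta(n-n_g)\|,$$
and $\beta$ is a three-dimensional Brownian motion.

For $n_g\le n\le t$, (7) and $n_g\log(n/n_g)\le n/e$ give
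$$|S_g(n_g)|\le\sqrt n\big(\sqrt{1.8\log(t/n)}+L+2\big).$$
Apply (T3) with $\gamma=0.03<\sqrt{1.9}-\sqrt{1.8}$. For $C_1$ large enough, with probability at least $1/2$, $U$ satisfies (a) on $[n_g,t]$ with $C_1-1$ in place of $C_1$. From there, (T5) applied to $\beta$ gives the remaining requirements with probability bounded below. Altogether, the event has conditional probability at least $\delta V(t)/\sqrt t$.

*Behaviour of the algorithm.* Suppose that an arm is pulled with count $m\ge t$ before time $Qt$. By (1) and (a), the level is at most $C_1/\sqrt m$. An available arm with count $me^{-y}$, where $y\ge0$, then satisfies
$$y\le\tfrac12\big(\sqrt{1.9y}+2C_1\big)^2 .$$
So every available arm has count at least $m/C_2$, for an integer $C_2$ depending only on $C_1$. Take $\Gamma=8C_2$.

If $u$ is pulled with count $\Gamma t$ before $\zeta$, then $v$ already has count at least $2t$. By (b) and induction on time, one of $u,v$ always has a positive empirical mean, while that of $g$ is negative. Thus $\zeta>Qt$.

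For $5t\le s\le Qt$, the arm most pulled at $s$ was last pulled at a count, and hence at a time, of at least $s/4$. So $N_u(s),N_v(s)\ge2s/\Gamma$. By (b) and (c), arm $v$ leads from time $\Gamma^2t$ on, which makes $g$ available. Hence $N_g(s)\ge2s/\Gamma$ as well, for $4\Gamma^2t\le s\le Qt$.

Evaluating the walks at their current counts,
$$W_g(s)=S_g-\frac{N_g(s)}s\,(S_u+S_v+S_g).$$
At $s=\Gamma^3t$, (b), (c) and (d) give $W_g\ge-\sqrt t/\Gamma+(2/\Gamma)(\sqrt t/2)=0$. So $\rho\le Qt$. At $s=Qt$, (c) and (e) give $S_u+S_v\ge\sqrt t$ and $S_g\le-\sqrt t$. So $V(Qt)\ge\sqrt t$. ∎

## Appendix B: Generic tools

**Lemma 13 (Deviations at separated scales).** Consider any sampling rule. For $1\le i\le r$, fix $P_i\subset\mathcal A$, a sign $\sigma_i$, and $m_i,\delta_i>0$, with $\sum_{i'>i}\delta_{i'}\le\delta_i/20$. Consider the event that each $i$ has a time $t_i$ with
$$N_{P_i}(t_i)\ge m_i,\qquad\sigma_i\Sigma_{P_i}(t_i)\ge\delta_iN_{P_i}(t_i).$$
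Its probability is at most $\exp(-0.45\sum_im_i\delta_i^2)$.

**Proof.** Take each $t_i$ minimal and let $n_i=N_{P_i}(t_i)$. The weights $\lambda_s=\sum_i\sigma_i\delta_i\mathbf 1\{a_s\in P_i,\ s\le t_i\}$ are predictable. On the event considered,
$$\sum_s\lambda_s(X_s-\mu_{a_s})\ge\sum_in_i\delta_i^2,\qquad\sum_s\lambda_s^2\le\sum_in_i\delta_i\Big(\delta_i+2\sum_{i'>i}\delta_{i'}\Big)\le1.1\sum_in_i\delta_i^2 .$$
Apply Ville's inequality to the martingale $\exp\sum_{s\le t}\big(\lambda_s(X_s-\mu_{a_s})-\lambda_s^2/2\big)$. ∎

We also use the following classical facts. For those on Brownian motion, see Revuz and Yor (1999).

**(T1)** Increasing events of independent real variables are positively correlated (Harris, 1960). So are symmetric convex events of a centred Gaussian vector (Royen, 2014). Both statements extend to our path events by finite-dimensional approximation.

**(T2)** The range of Brownian motion on $[0,1]$ exceeds $x$ with probability at most $8\bar\Phi(x)$. Indeed, by Lévy's theorem, its largest rise and its largest fall each have the law of $\max_{[0,1]}|B|$.

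**(T3)** Let $\beta$ be a Brownian motion in dimension at most three, and let $\gamma>0$. There is a constant $C_\gamma$ such that, for each $t$, with probability at least $1/2$,
$$\max_{r\le n}\|\beta(r)\|\le\sqrt n\big(\gamma\sqrt{\log(t/n)}+C_\gamma\big)\quad\text{for all }0<n\le t.$$
This follows from scaling and the law of the iterated logarithm.

**(T4)** Let $B$ be a Brownian motion and $U$ a three-dimensional Bessel process, both started at $x>0$. For every set $E$ of paths on $[0,s]$,
$$\mathbb P\big(B\in E,\ \min_{[0,s]}B>0\big)=\mathbb E\big[x/U(s);\ U\in E\big].$$

**(T5)** On a bounded time interval, Brownian motion stays within a fixed positive distance of a Lipschitz path with the same starting point with positive probability. By the Cameron–Martin formula, this probability is bounded below in terms of the distance, the Lipschitz constant and a bound on the length of the interval.
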